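# Critical tangential cone constants of the greedy randomized Bregman–Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy randomized nonlinear Bregman–Kaczmarz method is known to converge when each equation satisfies a tangential cone condition, for a range of constants that does not depend on the number $n$ of equations. We determine, up to absolute factors, the range that remains under the classical condition, which is imposed on the system as a whole. We consider $n\ge5$ equations that satisfy this condition on $\mathbb R^d$, have a Jacobian of full column rank and have gradients of nearly equal length. The distance generating function is $\sigma$-strongly convex and $M$-smooth. The critical constant has order $n^{-1/4}$ for relaxed steps and order $\sqrt{\sigma/M}\,n^{-1/4}$ for exact Bregman projections. The matching examples are smooth systems in at most five unknowns on which, from a suitable starting point, the iterates diverge geometrically with probability arbitrarily close to one. Uniform sampling converges on the same class for a range independent of $n$.

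## 1 Introduction

Consider $n$ nonlinear equations in $d$ unknowns,
$$
F(x)=0,\qquad F=(F_1,\dots,F_n):\mathbb R^d\to\mathbb R^n. \tag{1.1}
$$
A nonlinear Kaczmarz step selects one equation and projects the iterate onto the zero set of its linearization.

Uniform sampling and sampling proportional to the squared residuals were analyzed in [9]. Maximal residual rules were studied in [11, 12]. Bregman projections with respect to a convex function $\varphi$, together with a cheaper relaxed step, were introduced by Gower, Lorenz and Winkler [3]. Xiao and Yin [10] combined these steps with squared residual sampling, which gives the greedy randomized nonlinear Bregman–Kaczmarz method. They obtained linear convergence for a tangential cone constant $\eta<1/2$ with relaxed steps and $\eta<\sigma/(2M)$ with exact steps, the same ranges as in [3]. For linear systems with normalized rows, Steinerberger [8] showed that sampling by any positive power of the residual has a convergence bound at least as good as that of uniform sampling.

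These nonlinear results, like later ones such as [5], impose the cone condition on every component $F_i$. This fails in applications [2], and it forces every level set of every $F_i$ to be flat. The classical condition of Hanke, Neubauer and Scherzer [4] concerns only the norm of the whole linearization error. Jin, Zhou and Zou [6] showed that it suffices, with $\eta<1/2$, for stochastic gradient descent with uniform sampling. The definition in [10] is also written for the vector-valued map, but the proof uses it componentwise. To our knowledge, it has not been determined whether the greedy method converges under the classical condition.

In this paper, this question is answered up to absolute constants for systems that satisfy the condition on $\mathbb R^d$, have a Jacobian of full column rank and have gradients of nearly equal length. For $n\ge5$ and $\sigma$-strongly convex, $M$-smooth $\varphi$, the critical constants of Definition 3.1 satisfy
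$$
\tfrac12\,n^{-1/4}\le\eta_{\rm rel}\le 2\,n^{-1/4},\qquad
\tfrac12\sqrt{\tfrac\sigma M}\,n^{-1/4}\le\eta_{\rm ex}\le110\sqrt{\tfrac\sigma M}\,n^{-1/4}. \tag{1.2}
$$
The main contribution is the pair of upper bounds, which come from examples whose iterates tend to infinity. They show that the convergence theorem of [10] has no extension to the classical condition with a range independent of $n$, although uniform sampling has one. For relaxed steps and sampling by the $q$-th power of the residual, the critical order is shown to be $n^{-q/(2q+4)}$.

The plan of the paper is as follows. Section 2 collects definitions, and Section 3 reviews the methods. Convergence is proved in Section 4. The examples are constructed in Section 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\Pi_C$ is the orthogonal projection onto a closed convex set $C$.

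**Definition 2.1.** The Bregman distance of a differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$ is
$$
D_\varphi(x,y)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .
$$
The function $\varphi$ is $\sigma$-strongly convex and $M$-smooth if $\frac\sigma2\|x-y\|^2\le D_\varphi(x,y)\le\frac M2\|x-y\|^2$ for all $x,y$.

The following facts about such functions are standard [1]. The conjugate $\varphi^*$ is $1/\sigma$-smooth, $\nabla\varphi^*$ is the inverse of $\nabla\varphi$, and
$$
D_\varphi(x,y)=\varphi^*(\nabla\varphi(x))-\langle\nabla\varphi(x),y\rangle+\varphi(y)\ \ge\ \frac1{2M}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2. \tag{2.1}
$$
The Bregman projection of $x$ onto a hyperplane with normal $a$ is the unique point $x_+$ of the hyperplane with $\nabla\varphi(x)-\nabla\varphi(x_+)\in\mathbb Ra$.

**Definition 2.2** ([4]). A continuously differentiable map $F$ satisfies the *classical tangential cone condition* with constant $\eta\in(0,1)$ on a set $U$ if
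$$
\|F(y)-F(x)-F'(x)(y-x)\|\le\eta\,\|F(y)-F(x)\|,\qquad x,y\in U. \tag{2.2}
$$
It satisfies the *componentwise* condition if (2.2) holds for each scalar function $F_i$.

The componentwise condition implies the classical one and is much stronger. Under it, $F_i(y)=F_i(x)$ gives $\langle\nabla F_i(x),y-x\rangle=0$; compare [4, Proposition 2.1]. It therefore excludes even the equation of a circle, on any neighborhood of any of its points. In contrast, (2.2) holds with arbitrarily small $\eta$ near every point at which $F'$ has full column rank.

**Definition 2.3.** For $\gamma\ge1$, the class $\mathcal F(n,\eta,\gamma)$ consists of all maps $F:\mathbb R^d\to\mathbb R^n$, with $d$ arbitrary, that satisfy (2.2) on $\mathbb R^d$, have a zero $\hat x$, have a Jacobian of full column rank everywhere, and obey
$$
\gamma^{-1}\le\|\nabla F_i(x)\|^2\le\gamma\qquad\text{for all } i \text{ and } x .
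$$

Let $\mu>0$ be the smallest singular value of $F'(\hat x)$. Condition (2.2) at the base point $\hat x$ gives
$$
\mu\|x-\hat x\|\le(1+\eta)\|F(x)\|, \tag{2.3}
$$
so the zero is unique.

## 3 The greedy randomized nonlinear Bregman–Kaczmarz method

It is convenient to treat a family of sampling rules. For $r\in\mathbb R^n\setminus\{0\}$ and $0<q<\infty$, let
$$
p_i(r)=\frac{|r_i|^q}{\sum_j|r_j|^q}.
$$
For $q=0$, let $p(r)$ be uniform. For $q=\infty$, let it be uniform on the indices that maximize $|r_i|$. Put
$$
\alpha_q=\frac q{2q+4},\qquad\alpha_\infty=\frac12 .
$$

**Algorithm 1.** Given $x_0$, repeat the following for $k=0,1,\dots$, keeping the iterate fixed once $F(x_k)=0$.

1. Draw an index $i$ with probability $p_i(F(x_k))$.
2. Set $x_{k+1}=\nabla\varphi^*\big(\nabla\varphi(x_k)-t_k\nabla F_i(x_k)\big)$, with one of two step sizes:
   - *exact step:* $t_k$ is such that $F_i(x_k)+\langle\nabla F_i(x_k),x_{k+1}-x_k\rangle=0$;
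   - *relaxed step:* $t_k=\sigma F_i(x_k)/\|\nabla F_i(x_k)\|^2$.

The case $q=2$ gives the two methods of [10], and $q=0$ gives those of [3] with uniform probabilities. For $\varphi=\frac\sigma2\|\cdot\|^2$, both steps equal the nonlinear Kaczmarz step. The known convergence results are recalled for comparison and are not used below.

**Theorem 3.1** ([3] for $q=0$, [10] for $q=2$). Let $\varphi$ be $\sigma$-strongly convex and $M$-smooth. Suppose that the componentwise condition holds, and that $F'$ has full column rank, on a Bregman ball about a zero $\hat x$ that contains $x_0$. Then $\mathbb E[D_\varphi(x_k,\hat x)]$ tends to zero linearly for relaxed steps if $\eta<1/2$, and for exact steps if $\eta<\sigma/(2M)$.

**Definition 3.1.** Fix $n$, $q$ and $0<\sigma\le M$. Call $\eta\in(0,1)$ *admissible* if, for some $\gamma>1$, Algorithm 1 converges almost surely to $\hat x$ for every $F\in\mathcal F(n,\eta,\gamma)$, every $\sigma$-strongly convex and $M$-smooth $\varphi$, and every $x_0$. The *critical constant* is the supremum of the admissible values. It is denoted by $\eta_{\rm rel}$ for relaxed steps and by $\eta_{\rm ex}$ for exact steps.

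Since $\gamma$ may be arbitrarily close to one, an upper bound on a critical constant cannot be obtained by scaling the equations badly.

## 4 Convergence analysis

Two lemmas are needed. The first describes a single step without any cone condition. Its relaxed part is the usual mirror descent estimate, as in [3].

**Lemma 4.1.** Let $\varphi$ be $\sigma$-strongly convex and $M$-smooth, and let $x_+$ be obtained from $x$ with the index $i$. Put $a=\nabla F_i(x)\neq0$, $r=F(x)$ and $\xi=r-F'(x)(x-\hat x)$. Then
$$
D_\varphi(x,\hat x)-D_\varphi(x_+,\hat x)\ge\frac1{\|a\|^2}
\begin{cases}\frac\sigma2\,(r_i^2-2r_i\xi_i)&\text{for a relaxed step},\\[2pt]
\frac\sigma4\,r_i^2-M\xi_i^2&\text{for an exact step}.\end{cases}
$$

*Proof.* By (2.1) and the smoothness of $\varphi^*$, a step of size $t$ decreases the distance by at least $t(r_i-\xi_i)-t^2\|a\|^2/(2\sigma)$. Inserting $t=\sigma r_i/\|a\|^2$ gives the first bound.

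For an exact step, $\langle a,x-x_+\rangle=r_i$ and $\langle a,x_+-\hat x\rangle=-\xi_i$. Hence
$$
D_\varphi(x,\hat x)-D_\varphi(x_+,\hat x)=D_\varphi(x,x_+)+\langle\nabla\varphi(x)-\nabla\varphi(x_+),x_+-\hat x\rangle=D_\varphi(x,x_+)-t\xi_i .
$$
By (2.1),
$$
t\xi_i\le\frac{t^2\|a\|^2}{4M}+\frac{M\xi_i^2}{\|a\|^2}\le\frac12D_\varphi(x,x_+)+\frac{M\xi_i^2}{\|a\|^2}.
$$
Finally, $D_\varphi(x,x_+)\ge\frac\sigma2\|x-x_+\|^2\ge\sigma r_i^2/(2\|a\|^2)$. ∎

**Lemma 4.2.** For $q\in[0,\infty]$, $r\ne0$ and $p=p(r)$,
$$
\sum_ip_ir_i^2\ge n^{-2\alpha_q}\|r\|^2\max_ip_i,\qquad\sum_ip_ir_i^2\ge\frac{\|r\|^2}n .
$$

*Proof.* For finite $q$, Hölder's inequality gives
$$
\frac{\sum_ip_ir_i^2}{\max_ip_i}=\frac{\|r\|_{q+2}^{q+2}}{\|r\|_\infty^q}\ge\|r\|_{q+2}^2\ge n^{-q/(q+2)}\|r\|^2 .
$$
For $q=\infty$, the quotient is at least $\|r\|_\infty^2\ge\|r\|^2/n$. The second inequality, which appears in [8], holds because $p_i$ and $r_i^2$ are ordered in the same way. ∎

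**Theorem 4.1.** Let $F\in\mathcal F(n,\eta,\gamma)$ and $q\in[0,\infty]$, and let $\varphi$ be $\sigma$-strongly convex and $M$-smooth. Put $\vartheta=2\gamma\eta\,n^{\alpha_q}$. Suppose that one of the following holds:

(i) relaxed steps are used, $\vartheta<1$, and $\tau=\frac\sigma2(1-\vartheta)$;

(ii) exact steps are used, $\vartheta<\sqrt{\sigma/M}$, and $\tau=\frac14(\sigma-M\vartheta^2)$.

Then, for every $x_0$,
$$
\frac\sigma2\,\mathbb E\|x_k-\hat x\|^2\le\mathbb E[D_\varphi(x_k,\hat x)]\le\Big(1-\frac{2\tau\mu^2}{\gamma nM(1+\eta)^2}\Big)^kD_\varphi(x_0,\hat x),
$$
and $x_k\to\hat x$ almost surely.

*Proof.* Condition on $x_k=x\ne\hat x$ and use the notation of Lemma 4.1. Set
$$
S=\sum_i\frac{p_ir_i^2}{\|\nabla F_i(x)\|^2},\qquad X=\sum_i\frac{p_i\xi_i^2}{\|\nabla F_i(x)\|^2}.
$$
Condition (2.2) gives $\|\xi\|\le\eta\|r\|$. By Lemma 4.2,
$$
X\le\gamma\eta^2\|r\|^2\max_ip_i\le\gamma^2\eta^2n^{2\alpha_q}S=\tfrac14\vartheta^2S .
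$$
By Lemma 4.1 and the Cauchy–Schwarz inequality, the expected decrease of $D_\varphi(\cdot,\hat x)$ is at least $\frac\sigma2(S-2\sqrt{SX})$ in case (i) and $\frac\sigma4S-MX$ in case (ii). In both cases it is at least $\tau S$. Lemma 4.2 and (2.3) give
$$
S\ge\frac{\|r\|^2}{\gamma n}\ge\frac{\mu^2\|x-\hat x\|^2}{\gamma n(1+\eta)^2}\ge\frac{2\mu^2D_\varphi(x,\hat x)}{\gamma nM(1+\eta)^2}.
$$
The estimate follows by induction. It implies $\sum_k\mathbb E\|x_k-\hat x\|^2<\infty$, and hence almost sure convergence. ∎

**Remark 4.1.** The proof uses the sampling rule only through Lemma 4.2. Suppose that the greedy weights are capped, so that $p_i$ is proportional to $\min\{r_i^2,\Lambda\|r\|^2/n\}$ with $\Lambda\ge1$. The entries with $r_i^2\ge\|r\|^2/(2n)$ carry at least half of $\|r\|^2$, and each of them has $p_i\ge\max_jp_j/(2\Lambda)$. Theorem 4.1 therefore holds for this rule with $\vartheta=4\gamma\eta\sqrt\Lambda$, which does not depend on $n$.

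## 5 Examples of divergence

In this section, the ranges in Theorem 4.1 are shown to have the right order for the greedy method.

The mechanism is as follows. The iterate zigzags between nearly parallel walls, and each projection moves it slightly along their common axis. About $n$ equations with residuals of size $1$ pull it toward the solution. One equation has a residual of size $b$, and (2.2) allows its slope along the axis to change from $b$ to about $b-\eta\sqrt n$. Squared residual sampling gives it an outward push of order $b^3(\eta\sqrt n-b)$. For $b=n^{1/4}$, the push wins once $\eta$ exceeds a multiple of $n^{-1/4}$.

### 5.1 A general construction

The first lemma prescribes the Jacobian on a discrete set with almost no loss in the cone constant. It uses the standard device of a logarithmic cutoff.

**Lemma 5.1.** Let $A\in\mathbb R^{n\times d}$ have full column rank, and let $0<\eta_1<\eta<1$ and $\varepsilon>0$. Let $Z\subset\mathbb R^d\setminus\{0\}$ have finitely many points in each bounded set. For $z\in Z$, let $\Delta_z$ be a matrix with $\|\Delta_zv\|\le\eta_1\|Av\|$ for all $v$. Then there is a $C^\infty$ map $F$ that satisfies (2.2) on $\mathbb R^d$, has a Jacobian of full column rank everywhere, and obeys
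$$
F(0)=0,\qquad F(z)=Az,\quad F'(z)=A+\Delta_z\quad(z\in Z),\qquad\sup_x\|F'(x)-A\|\le\sup_z\|\Delta_z\|+\varepsilon .
$$

*Proof.* Write $|v|=\|Av\|$. Choose pairwise disjoint balls $B_z=\{x:|x-z|\le\varrho_z\}$ with $0<\varrho_z\le1$ that avoid the origin. Choose $\iota>0$ with $5\iota\le\eta-\eta_1$ and $\iota\|A\|\le\varepsilon$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $t|\chi'(t)|\le\iota$. A smooth step function of $\iota\log t$ with slope at most one has these properties. Define
$$
\chi_z(x)=\chi(|x-z|/\varrho_z),\qquad G_z(x)=\chi_z(x)\Delta_z(x-z),\qquad F(x)=Ax+\sum_{z\in Z}G_z(x).
$$
The sum is locally finite. Thus $F$ is smooth and has the prescribed values and derivatives.

If $|x-z|\le|y-z|$, write
$$
G_z(y)-G_z(x)=\chi_z(y)\Delta_z(y-x)-\big(\chi_z(x)-\chi_z(y)\big)\Delta_z(x-z).
$$
The last term vanishes if $x=z$. Otherwise its norm is at most $\iota|x-z|\log(|y-z|/|x-z|)\le\iota|y-x|$. By symmetry, for all $x,y$,
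$$
\big\|G_z(y)-G_z(x)-\min\{\chi_z(x),\chi_z(y)\}\Delta_z(y-x)\big\|\le\iota|y-x| . \tag{5.1}
$$

Fix $x,y$ and put $v=y-x$. If $x\in B_z$, let $\Delta=\Delta_z$, $\lambda=\chi_z(x)$ and $\lambda'=\min\{\lambda,\chi_z(y)\}$. If $x$ lies in no ball, let all three be zero. At most two terms of the sum are nonzero at $x$ or $y$. So (5.1) and its limit as $y\to x$ give
$$
\|F(y)-F(x)-(A+\lambda'\Delta)v\|\le2\iota|v|,\qquad\|F'(x)v-(A+\lambda\Delta)v\|\le\iota|v| .
$$
The second inequality gives the bound on $\|F'(x)-A\|$, and also $\|F'(x)v\|\ge(1-\eta_1-\iota)|v|$. The two together give
$$
\|F(y)-F(x)-F'(x)v\|\le\big((1-\lambda')\eta_1+3\iota\big)|v|,\qquad\|F(y)-F(x)\|\ge(1-\lambda'\eta_1-2\iota)|v| .
$$
Now (2.2) follows from
$$
\eta(1-\lambda'\eta_1-2\iota)-(1-\lambda')\eta_1-3\iota\ge\eta-\eta_1-5\iota\ge0 .\qquad∎
$$

The motion across the axis will be described by Bregman projections for an inconsistent linear system.

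**Definition 5.1.** Fix $q$, $K\ge1$ and $\eta_0>0$. A *model* consists of the following data.

(a) Affine functions $\ell_i(w)=c_i+\langle a_i,w\rangle$, $i=1,\dots,n$, on $\mathbb R^{d-1}$. The $a_i$ are unit vectors that span $\mathbb R^{d-1}$, the vector $c$ is nonzero, and $\sum_ic_ia_i=0$.

(b) A vector $g$, a nonempty bounded set $W\subset\{w:|\langle g,w\rangle|\ge\|g\|^2\}$, and maps $T_i:W\to W$ and $t_i:W\to\mathbb R$ with
$$
\ell_i(T_iw)=0,\qquad\Phi(T_iw)=\Phi(w)-t_i(w)a_i .
$$
Here $\Phi(w)=w+(K-1)\varsigma(w)g$ and $\varsigma(w)=\operatorname{sign}\langle g,w\rangle$.

(c) A map $h:W\to\mathbb R^n$ with $\|h(w)-c\|\le\eta_0\|c\|$, a bounded function $V$ on $W$, and a number $\rho>0$ with
$$
\sum_ip_i(\ell(w))\big[-t_i(w)h_i(w)+V(T_iw)-V(w)\big]\ge\rho,\qquad w\in W. \tag{5.2}
$$

By (a), $\langle c,\ell(w)\rangle=\|c\|^2$, so $\ell(w)$ never vanishes. The number $-t_ih_i$ is called the *gain* of the step. Inequality (5.2) is a drift condition of Foster–Lyapunov type [7].

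**Lemma 5.2.** Suppose that a model exists, and let $\eta_0<\eta<1$, $\gamma>1$ and $\delta\in(0,1)$. Then there are a $C^\infty$ map $F\in\mathcal F(n,\eta,\gamma)$ on $\mathbb R^d$ with $\hat x=0$, a $1$-strongly convex and $K$-smooth function $\varphi$, a point $x_0$ and numbers $\beta_0,\beta>0$ such that Algorithm 1 with exact steps satisfies
$$
\mathbb P\big(\|x_k-\hat x\|\ge\beta_0e^{\beta k}\text{ for all }k\big)\ge1-\delta . \tag{5.3}
$$
If $K=1$, then $\varphi=\frac12\|\cdot\|^2$.

*Proof.* Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ depend only on the model.

*Step 1: the function $\varphi$.* Let $C\subset\mathbb R\times\mathbb R^{d-1}$ be the convex cone generated by $(1,\varepsilon g)$ and $(1,-\varepsilon g)$. Put
$$
\varphi(x)=\tfrac12\|x\|^2+\tfrac{K-1}2\|\Pi_Cx\|^2 .
$$
Since $\|\Pi_Cx\|$ is the distance from $x$ to the polar cone, $\frac12\|\Pi_Cx\|^2$ is convex with gradient $\Pi_Cx$. So $\varphi$ is $1$-strongly convex and $K$-smooth.

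Call $x=s(1,\varepsilon w)$ a *state* if $s>0$ and $w\in W$. For a state,
$$
\Pi_Cx=s\kappa\,(1,\varepsilon\varsigma(w)g),\qquad\kappa=\frac{1+\varepsilon^2|\langle g,w\rangle|}{1+\varepsilon^2\|g\|^2}\ge1 .
$$
Indeed, $x$ minus this vector is orthogonal to $(1,\varepsilon\varsigma(w)g)$, and its inner product with the other generator is $2s(1-\kappa)\le0$. Therefore
$$
\nabla\varphi(x)=s\Big(K+\varepsilon^2\psi(w),\ \varepsilon\Phi(w)+\varepsilon^3\varsigma(w)\psi(w)g\Big),\qquad\psi(w)=(K-1)\frac{|\langle g,w\rangle|-\|g\|^2}{1+\varepsilon^2\|g\|^2}. \tag{5.4}
$$
On $W$, the function $\varsigma\psi$ is a multiple of a soft thresholding of $\langle g,w\rangle$. Hence $\psi$ and $\varsigma\psi$ are bounded and Lipschitz on $W$, uniformly in $\varepsilon$.

*Step 2: the intended steps.* Fix a state $x$ and an index $i$. Write $w'=T_iw$, $t=t_i(w)$, $\ell=\ell_i(w)$ and $h_i=h_i(w)$. On $W$, the map $\Phi$ equals $\mathrm{id}+(K-1)\Pi_{[-g,g]}$, which is $1$-strongly monotone and $K$-Lipschitz. Also $\langle\Phi(w)-\Phi(w'),w-w'\rangle=t\ell$. It follows that
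$$
\|w-w'\|\le|t|\le K\|w-w'\|,\qquad t^2\le K^2t\ell . \tag{5.5}
$$
In particular $t$ is bounded, and $t=0$ exactly when $\ell=0$.

Define the successor $x'=s'(1,\varepsilon w')$ by
$$
s'\big(K+\varepsilon^2\psi(w')\big)=s\big(K+\varepsilon^2\psi(w)\big)\exp(-\varepsilon^2th_i/K). \tag{5.6}
$$
By (5.5), $s'/s=1+O(\varepsilon^2|t|)$. Together with (5.4) and (5.6), this gives
$$
\begin{aligned}
x-x'&=\varepsilon s\,\big(O(\varepsilon|t|),\ w-w'+O(\varepsilon^2|t|)\big),\\
\nabla\varphi(x)-\nabla\varphi(x')&=\varepsilon st\,\big(\varepsilon h_i+O(\varepsilon^3),\ a_i+O(\varepsilon^2)\big).
\end{aligned}
$$
Since $|t|\le K^2|\ell|$, the inner product of these two vectors is $\varepsilon^2s^2t\ell\,(1+O(\varepsilon^2))$. For $\ell\ne0$, put
$$
J_i(x)=\frac{\varepsilon s\ell\,\big(\nabla\varphi(x)-\nabla\varphi(x')\big)}{\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle}=\big(\varepsilon h_i+O(\varepsilon^3),\ a_i+O(\varepsilon^2)\big). \tag{5.7}
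$$
For $\ell=0$ we have $x'=x$, and we put $J_i(x)=(\varepsilon h_i,a_i)$.

Let $J(x)$ be the matrix with rows $J_i(x)$, and let $A$ be the matrix with rows $(\varepsilon c_i,a_i)$. Then $Ax=\varepsilon s\,\ell(w)$. Suppose that $F(x)=Ax$ and $F'(x)=J(x)$. Then Algorithm 1 draws $i$ with probability $p_i(\ell(w))$. Its exact step leads to $x'$, because $\langle J_i(x),x-x'\rangle=F_i(x)$ and $\nabla\varphi(x)-\nabla\varphi(x')\in\mathbb RJ_i(x)$.

*Step 3: the size of the perturbation.* For $v=(v_0,\bar v)$, condition (a) gives
$$
\|Av\|^2=\varepsilon^2\|c\|^2v_0^2+\sum_i\langle a_i,\bar v\rangle^2 .
$$
Thus $A$ has full column rank, $\varepsilon|v_0|\le\|Av\|/\|c\|$ and $\|\bar v\|=O(\|Av\|)$. By (5.7),
$$
(J(x)-A)v=\varepsilon v_0\,(h(w)-c)+O(\varepsilon^2\|Av\|).
$$
Hence $\|(J(x)-A)v\|\le\eta_1\|Av\|$ for all states, with $\eta_1=\eta_0+O(\varepsilon^2)$. Also by (5.7), $\|J(x)-A\|=O(\varepsilon)$. The rows of $A$ have length $1+O(\varepsilon^2)$.

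Fix $\varepsilon$ so small that $\eta_1<\eta$ and that every matrix within distance $\sup_x\|J(x)-A\|+\varepsilon$ of $A$ has squared row lengths in $[\gamma^{-1},\gamma]$.

*Step 4: divergence.* Start from any state $x_0$, and consider the Markov chain $\tilde x_k=s_k(1,\varepsilon w_k)$ with the successors and probabilities of Step 2. By (5.6), $\log s_k$ differs by a bounded amount from $\varepsilon^2/K$ times the sum of the first $k$ gains. By (5.2) and the strong law for martingales with bounded increments,
$$
\liminf_{k\to\infty}k^{-1}\log s_k\ge\varepsilon^2\rho/K\qquad\text{almost surely}.
$$
With $\beta=\varepsilon^2\rho/(2K)$, it follows that $\inf_ke^{-\beta k}\|\tilde x_k\|>0$ almost surely. Choose $\beta_0>0$ such that this infimum is at least $\beta_0$ with probability at least $1-\delta$.

Let $Z_k$ be the finite set of possible values of $\tilde x_k$ whose norm is at least $\beta_0e^{\beta k}$. The union $Z=\bigcup_kZ_k$ has finitely many points in each bounded set. Lemma 5.1 with $\Delta_z=J(z)-A$ yields a map $F\in\mathcal F(n,\eta,\gamma)$. By Step 2, Algorithm 1 for $F$ has the same transition law as the chain at every point of $Z$. This proves (5.3). ∎

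### 5.2 Orthogonal projections

**Theorem 5.1.** Let $n\ge4$, $q\in(0,\infty]$, $\gamma>1$, $\delta\in(0,1)$ and
$$
\sqrt2\,\lfloor n/2\rfloor^{-\alpha_q}<\eta<1 .
$$
Then there are a $C^\infty$ map $F\in\mathcal F(n,\eta,\gamma)$ in at most four unknowns and a point $x_0$ such that Algorithm 1 with $\varphi=\frac\sigma2\|\cdot\|^2$ and either step size satisfies (5.3) for some $\beta_0,\beta>0$.

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\eta_0=\sqrt2\,m^{-\alpha_q}$. The iterates do not depend on $\sigma$ or on the choice between the two step sizes. By Lemma 5.2, it suffices to give a model with $K=1$ and $g=0$.

Put $b=m^{1/(q+2)}$ for finite $q$, and $b=2$ for $q=\infty$. In the variables $w=(u,v)$, take
$$
1+u,\quad1-u\quad(m-1\text{ copies of each}),\qquad b+v,\quad b-v,
$$
and let $W=\{\pm1\}\times\{\pm b\}$. If $n$ is odd, add one more variable, take this variable as the last affine function, and set it to zero on $W$. Condition (a) holds, and $\|c\|\ge\sqrt{2m}$.

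At each point of $W$, there are $m-1$ residuals equal to $2$, one residual equal to $2b$, and no other nonzero residuals. The corresponding orthogonal projections change the sign of $u$ or of $v$, with $t_i=\ell_i(w)$. Satisfied equations leave $w$ fixed. This gives (b).

Let $h(w)$ agree with $c$, except that $h_i(w)=b-\eta_0\|c\|$ for the equation with residual $2b$. Take $V=0$. For finite $q$, the left side of (5.2) equals
$$
\frac{2\big(\eta_0\|c\|b^{q+1}-b^{q+2}-(m-1)\big)}{b^q+m-1}.
$$
This is a positive constant, since $b^{q+2}=m$ and
$$
\eta_0\|c\|b^{q+1}\ge2m^{\frac12-\alpha_q+\frac{q+1}{q+2}}=2m .
$$
For $q=\infty$, the left side of (5.2) equals $4(\eta_0\|c\|-2)$, which is positive because $\|c\|>\sqrt{2m}$. ∎

**Remark 5.1.** For $q=2$, the lower limit for $\eta$ is less than $1.87\,n^{-1/4}$, because $\lfloor n/2\rfloor\ge n/3$. Let $n>256$ and $\eta=2n^{-1/4}$, and take $\gamma$ close to one. On the resulting system the greedy method diverges with probability at least $1-\delta$. By Theorem 4.1(i), uniform sampling converges linearly on the same system from every starting point.

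**Remark 5.2.** Theorem 5.1 also holds, with $\sigma=1$, for the function $\varphi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ used for sparse solutions in [3, 10]. Rotate the variables so that the axis $(1,0,\dots,0)$ points along $\mathbf 1=(1,\dots,1)$. For small $\varepsilon$, all states then lie in the open positive orthant. There $\nabla\varphi(x)=x+\lambda\mathbf 1$, so both steps from a state to its successor agree with the Euclidean step.

### 5.3 Exact Bregman projections

The further factor $\sqrt{\sigma/M}$ requires steps that combine a large residual with a much larger step size. They are produced by a thin layer in which $\varphi$ has curvature $M$ and which the iterates cross repeatedly.

**Theorem 5.2.** Let $n\ge5$, $q=2$, $0<\sigma\le M$, $\gamma>1$, $\delta\in(0,1)$ and
$$
110\sqrt{\sigma/M}\;n^{-1/4}\le\eta<1 .
$$
Then there are a $C^\infty$ map $F\in\mathcal F(n,\eta,\gamma)$ in at most five unknowns, a $\sigma$-strongly convex and $M$-smooth function $\varphi$, and a point $x_0$ such that Algorithm 1 with exact steps satisfies (5.3) for some $\beta_0,\beta>0$.

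*Proof.* Exact steps are unchanged when $\varphi$ is multiplied by a positive number. So assume $\sigma=1$, and put $K=M$ and $\nu=\sqrt{K-1}$. If $\nu<58$, then $\eta>1.87\,n^{-1/4}$ and Theorem 5.1 applies. Let $\nu\ge58$, and set
$$
N=\Big\lfloor\frac{n-3}2\Big\rfloor,\qquad L=\frac\nu2-4,\qquad b=\frac L{15N^{1/4}},\qquad\eta_0=\frac{\sqrt2}{b\sqrt N}=\frac{15\sqrt2}{LN^{1/4}} .
$$
Then $L\ge25$, $L\ge0.43\sqrt K$ and $N\ge n/6$. Hence $\eta_0\le78K^{-1/2}n^{-1/4}<\eta$. By Lemma 5.2, it remains to construct a model.

*The equations.* In the variables $w=(u,v,y)$, take
$$
b+u,\quad b-u\quad(N\text{ copies of each}),\qquad1+v,\qquad1-v,\qquad(2v-y)/\sqrt5 .
$$
If $n$ is even, add a variable and an equation as in the proof of Theorem 5.1. Condition (a) holds, and $\eta_0\|c\|\ge2$.

*The set $W$.* Put $g=\frac14(0,1,-1/\nu)$ and
$$
P(Y)=(1,\,2+Y)\quad(0<Y<L),\qquad Q(Y)=(1+Y/2,\,2+Y)\quad(0<Y<4L/5).
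$$
Let $W$ consist of all points with $u=\pm b$ and $(v,y)$ of the form $\pm P(Y)$ or $\pm Q(Y)$. At $P(Y)$ and $Q(Y)$,
$$
4\langle g,w\rangle=v-y/\nu\ge\tfrac12\ge4\|g\|^2 .
$$
So $W$ lies in the region required in (b), and
$$
\Phi(w)=w+\operatorname{sign}(v)\,\big(0,\ \nu^2/4,\ -\nu/4\big),\qquad w\in W.
$$
Call $1+v$ the *crossing equation* when $v>0$, and $1-v$ when $v<0$. Let $h(w)$ agree with $c$, except that $h_i(w)=-1$ for the crossing equation. Then $\|h(w)-c\|=2\le\eta_0\|c\|$.

*The steps.* The data are symmetric under $w\mapsto-w$, so it suffices to consider $v>0$. Satisfied equations leave $w$ fixed. The remaining steps are as follows.

| point | equation | $\ell_i(w)^2$ | image | gain |
|---|---|---|---|---|
| any | each of the $N$ violated copies of $b\pm u$ | $4b^2$ | $u\mapsto-u$ | $-2b^2$ |
| $P(Y)$ | $(2v-y)/\sqrt5$ | $Y^2/5$ | $Q(4Y/5)$ | $0$ |
| $Q(Y)$ | $1-v$ | $Y^2/4$ | $P(Y)$ | $Y/2$ |
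| $P(Y)$ or $Q(Y)$ | $1+v$ | $(1+v)^2$ | $-P(L-Y)$ | $1+v+\nu^2/2$ |

The first three steps preserve the sign of $v$ and are orthogonal projections, with $t_i=\ell_i(w)$. In the last step, the $y$-component of $\Phi$ equals $2+Y-\nu/4$ at both points, while its $v$-component decreases by $t_i=1+v+\nu^2/2$. Thus (b) holds, and a crossing gains at least $2L^2$.

*The drift.* Let $G(Y)=\min\{1,400/Y^2\}$. Define $H=G(Y)$ at $\pm P(Y)$ and $H=\frac35G(Y)$ at $\pm Q(Y)$. Write $f=(1+|v|)^2$ for the squared residual of the crossing equation, and put
$$
\mathcal LH(w)=\sum_i\ell_i(w)^2\big(H(T_iw)-H(w)\big).
$$
We claim that
$$
\mathcal LH\le-\tfrac45+10^4f/L^2\qquad\text{on }W. \tag{5.8}
$$

At $Q(Y)$, we have $f\ge\max\{4,Y^2/4\}$, and hence $fG(Y)\ge4$. Also $L-Y\ge L/5$, so $G(L-Y)\le10^4/L^2$. Therefore
$$
\mathcal LH=\frac{Y^2}4\cdot\frac25G(Y)+f\Big(G(L-Y)-\frac35G(Y)\Big)\le-\frac15fG(Y)+fG(L-Y),
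$$
which gives (5.8).

At $P(Y)$, we have $f=4$ and $\frac35G(4Y/5)\le\frac{15}{16}G(Y)$. Therefore
$$
\mathcal LH\le-\frac{Y^2G(Y)}{80}+4\big(G(L-Y)-G(Y)\big).
$$
If $Y\ge20$, the right side is at most $-5+4=-1$. If $Y<20$, then $G(Y)=1$ and $L-Y\ge L/5$, so the right side is at most $-4+10^4f/L^2$. This proves (5.8).

Finally, take $V=-2\cdot10^{-4}L^4H$. By the table and (5.8),
$$
\begin{aligned}
\sum_i\ell_i(w)^2\big[-t_ih_i+V(T_iw)-V(w)\big]&\ge-8Nb^4+2L^2f+\big(1.6\cdot10^{-4}L^4-2L^2f\big)\\
&=\Big(\frac8{50000}-\frac8{50625}\Big)L^4>0 .
\end{aligned}
$$
Dividing by $\|\ell(w)\|^2$, which is bounded on $W$, gives (5.2). ∎

**Corollary 5.1.** Let $n\ge5$. For $q=2$, the critical constants satisfy (1.2). For every $q\in(0,\infty]$,
$$
\tfrac12\,n^{-\alpha_q}\le\eta_{\rm rel}\le\sqrt6\,n^{-\alpha_q}.
$$
For $q=0$, they satisfy $\eta_{\rm rel}\ge\frac12$ and $\eta_{\rm ex}\ge\frac12\sqrt{\sigma/M}$.

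*Proof.* The lower bounds follow from Theorem 4.1 with $\gamma$ close to one. The upper bounds follow from Theorems 5.1 and 5.2, using $\lfloor n/2\rfloor\ge n/3$ and $\alpha_q\le\frac12$. An upper bound that is at least one holds by definition. ∎

### 5.4 An explicit system with a trapping region

The maps constructed above are adapted to one starting point. The last example is elementary, and on it the greedy method stalls for an open set of starting points.

Let $N>16^4$ and $R=4N^{1/4}$. In the unknowns $x=(s,u,v)$, let $F$ have the $n=2N+2$ components
$$
\varepsilon s+u,\quad\varepsilon s-u\quad(N\text{ copies of each}),\qquad\varepsilon R\sin s+v,\quad\varepsilon R\sin s-v .
$$
Between two points $x$ and $x'$, the linearization error has norm at most $2\sqrt2\,\varepsilon R|s-s'|$, while $\|F(x)-F(x')\|\ge\sqrt{2N}\,\varepsilon|s-s'|$. The columns of $F'$ are nonzero and orthogonal. Hence $F\in\mathcal F(n,\,8N^{-1/4},\,1+\varepsilon^2R^2)$, with $\hat x=0$.

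**Proposition 5.1.** Let $\varphi=\frac12\|\cdot\|^2$. There is $c_0>0$, depending only on $N$, such that the following holds for all sufficiently small $\varepsilon$.

(i) For $q=0$ and every $x_0$, $\ \mathbb E\|x_k\|^2\le(1-c_0\varepsilon^2)^k\|x_0\|^2$.

(ii) Let $B=\{2\le s\le\pi,\ |u|\le\pi\varepsilon,\ |v|\le R\varepsilon\}$. For $q=2$ and every $x_0\in B$ with $2.1\le s_0\le3.1$, the probability of leaving $B$ within $k$ steps is at most $2k\,e^{-c_0/\varepsilon^2}$.

*Proof.* Part (i) follows from Theorem 4.1(i), since $8N^{-1/4}<1/2$ and $\mu^2=2\varepsilon^2(N+R^2)$ for small $\varepsilon$.

For (ii), a step for an equation $\varepsilon f(s)\pm u$ replaces $u$ by a convex combination of $u$ and $\mp\varepsilon f(s)$. It changes $s$ by
$$
\Delta s=-\frac{\varepsilon f'(s)\,(\varepsilon f(s)\pm u)}{1+\varepsilon^2f'(s)^2}.
$$
The same holds with $v$ in place of $u$. So $B$ can be left only through its two faces in the $s$-direction.

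On $B$, the quantity $\|F\|^2/\varepsilon^2$ lies between two positive constants, and $|\Delta s|\le C\varepsilon^2$. All constants here depend only on $N$. With $\bar u=u/\varepsilon$ and $\bar v=v/\varepsilon$,
$$
\mathbb E[\Delta s\mid x]=-\frac{2\varepsilon^4}{\|F(x)\|^2}\Big[Ns(s^2+3\bar u^2)+R^2\sin s\cos s\,(R^2\sin^2s+3\bar v^2)\Big]+O(\varepsilon^4).
$$
On $I_1=[2,2.1]$, we have $\sin^3s\cos s\le-0.3$, so the bracket is at most $N(71.5-76.8)<0$. On $I_2=[\pi-0.01,\pi]$, it is at least $N(27-10.24)>0$. On both intervals, the drift therefore points toward the middle of $[2,\pi]$ and has size at least $c_1\varepsilon^2$ for some $c_1>0$.

Use $e^z\le1+z+z^2$ for $|z|\le1$. For a sufficiently small constant $c_2>0$, it shows that $\exp(-c_2s_k/\varepsilon^2)$ is a supermartingale while $s_k\in I_1$, and that $\exp(c_2s_k/\varepsilon^2)$ is one while $s_k\in I_2$. Each visit to either interval starts within $C\varepsilon^2$ of its inner endpoint. By optional stopping, the visit ends beyond the outer endpoint with probability at most $\exp(-0.005\,c_2/\varepsilon^2)$ for small $\varepsilon$. A union bound over the two intervals and the $k$ possible starting times completes the proof. ∎

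## 6 Conclusions

For systems that satisfy the classical tangential cone condition on $\mathbb R^d$ and have a full rank Jacobian with rows of nearly equal length, the critical constant of the greedy randomized nonlinear Bregman–Kaczmarz method has been determined up to absolute factors. It has order $n^{-1/4}$ for relaxed steps and $\sqrt{\sigma/M}\,n^{-1/4}$ for exact steps. The dependence on $n$ comes from the sampling rule, since uniform sampling and capped residual weights have ranges independent of $n$.

The numerical constants in (1.2) do not match, and no bound on the condition number of the Jacobian is imposed in the examples. The exact constants, and the critical order for a prescribed condition number, remain open.
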